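\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
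\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cyc}[1]{\langle #1\rangle}

\title[Alias-free GCNNs and nonnegative curvature]{Alias-Free $G$-equivariant Convolutional Neural Networks\\ and Nonnegative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An equivariant linear layer on a homogeneous space $G/K$ is a convolution as soon as it takes values in a space of finite bandwidth. We determine when finite bandwidth survives the non-linear layers of a network. Let $G$ be a connected unimodular Lie group, let $K\le G$ be compact, and let $\cH\subseteq L^2(G/K)$ be an invariant reproducing kernel Hilbert space that separates points. We prove that the products $f\overline{f'}$ of its elements span a space of finite bandwidth if and only if, for some invariant metric, $G/K$ is the product of a Euclidean space and a compact manifold and $\cH$ lies in a Paley--Wiener space. Alias-free networks thus exist precisely when $G/K$ has an invariant metric of nonnegative Ricci curvature. The main tool is a Pl\"unnecke inequality for bandwidth on unimodular groups.
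\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{$G$-equivariant convolutional neural networks (GCNNs)} \cite{CW,CGW,KT} process functions on a homogeneous space $\cM=G/K$, or sections of homogeneous vector bundles over it. Aronsson \cite{Aronsson} showed that an equivariant linear layer is a convolution whenever its range lies in an invariant \emph{reproducing kernel Hilbert space (RKHS)}, and interpreted this condition as finite bandwidth. His analysis covers all unimodular Lie groups, but it concerns a single linear layer and leaves activation functions aside. To apply it to a whole network, one must know whether the bandwidth remains finite after a non-linearity.

The same question arises in practice under the name of \emph{aliasing}. An activation function creates new frequencies, and a sampled network that cannot represent them loses its equivariance \cite{Karras,ReNO}. Two situations are known in which only a bounded range of frequencies is created. On Euclidean space, a polynomial of a function with compact spectrum has compact spectrum, which is the basis of the alias-free networks in \cite{MMS}. On a compact homogeneous space, a product of two finite Fourier series is a finite Fourier series \cite{GP}, as exploited in \cite{KLT,FW}. Bandlimited functions and sampling theorems are available on many other homogeneous spaces, such as hyperbolic space and the Heisenberg group \cite{Pesenson,Fuhr,CO}. These spaces carry a great variety of invariant RKHS, and one could hope that a well-chosen one supports an alias-free network.

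We show that the two known constructions, used together, account for all possibilities. The paper makes three contributions:
\begin{itemize}
\item We prove a Pl\"unnecke inequality for bandwidth on any unimodular Lie group (Theorem \ref{thm:plunnecke}). If quadratic terms multiply the bandwidth by $\alpha$, then terms of degree $n$ multiply it by at most $\alpha^n$.
\item For connected $G$, we characterize the invariant RKHS whose products $f\overline{f'}$ lie in an invariant RKHS (Theorem \ref{thm:main}). They are the invariant subspaces of Paley--Wiener spaces on a product of a Euclidean space and a compact group. No smoothness or decay is assumed, and $G$ need not be of type I.
\item We deduce that $G/K$ carries an alias-free GCNN whose features separate points if and only if it has an invariant metric of nonnegative Ricci curvature, and that the activation function must then be a polynomial (Corollaries \ref{cor:curvature}--\ref{cor:activation}). For tensor product layers on homogeneous vector bundles, alias-free features are steerable fields on a Euclidean space (Corollary \ref{cor:bundles}).
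\end{itemize}
The sufficiency of these conditions is the known part. We are not aware of an earlier necessary condition.

Our point of view comes from additive combinatorics. On an abelian group, bandwidth is the measure of a set of frequencies, and products of functions correspond to sumsets. Theorem \ref{thm:plunnecke} is then a form of Pl\"unnecke's inequality \cite{Plunnecke}, and Theorem \ref{thm:main} may be read as a Freiman-type theorem in the dual of a non-abelian group. We follow Petridis \cite{Petridis} in finding one subspace whose growth is controlled against every further factor. Lecouvey \cite{Lecouvey} adapted Petridis's proof to finite-dimensional subspaces of fields and algebras, which covers compact connected $G$. Both proofs adjoin one element at a time, and this cannot be done equivariantly on a noncompact group. We use instead a rescaling in the spirit of operator scaling \cite{Gurvits,GGOW}. Lower sumset bounds for traces of projections appear in \cite{JLW}, in the setting of subfactors.

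Section \ref{sec:foundations} recalls bandwidth and defines alias-free spaces. Section \ref{sec:inequalities} proves the Pl\"unnecke inequality and shows that alias-free spaces pass to normal subgroups and quotients. In Section \ref{sec:classification} we determine the symmetry group, construct Euclidean coordinates adapted to the features, and prove the main theorem and its corollaries. Section \ref{sec:discussion} discusses the scope of the results.

\section{Foundations of bandlimited networks}\label{sec:foundations}

Throughout, $G$ is a second countable unimodular Lie group with left regular representation $\lambda$. Hilbert spaces are complex and separable. For compact $K\le G$, we identify $L^2(G/K)$ with the right $K$-invariant functions in $L^2(G)$.

\subsection{Feature spaces and bandwidth}

\begin{definition}
A \emph{feature space} is a closed left-invariant subspace $\cH\subseteq L^2(G)$. It is \emph{bandlimited} if it is a RKHS, and \emph{real} if it equals its complex conjugate $\overline{\cH}$.
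\end{definition}

We recall some standard facts \cite{Dixmier,Fuhr}. A bandlimited space lies in $C_0(G)$ and has a unique \emph{kernel} $\varphi_\cH\in\cH$ such that $f(g)=\ip{f}{\lambda(g)\varphi_\cH}$ for $f\in\cH$. The commutant of $\lambda$ carries a faithful, normal, semifinite trace, the Plancherel trace. The \emph{bandwidth} $\bw\cH$ is the trace of the projection onto $\cH$. It is finite exactly when $\cH$ is bandlimited, and then $\bw\cH=\|\varphi_\cH\|^2$. Hence
\begin{equation}\label{eq:nikolskii}
\|f\|_\infty^2\le\bw\cH\,\|f\|_2^2,\qquad \|f\|_\infty\le\bw\cH\,\|f\|_1,\qquad f\in\cH,
\end{equation}
where the second inequality follows from the first and $\|f\|_2^2\le\|f\|_\infty\|f\|_1$. By semifiniteness, every feature space is an orthogonal sum of bandlimited ones, and its bandwidth is the supremum of the bandwidths of its bandlimited subspaces.

\begin{remark}
For $G$ of type I, $\bw\cH$ is the integral $\int_{\widehat G}\operatorname{rank}(\hat P_\gamma)\,d\nu(\gamma)$ in the bandwidth criterion of \cite{Aronsson}.
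\end{remark}

We need to extend bandwidth to tensor products. Let $\cK$ be a unitary representation of $G$, and write $\cyc{\eta}$ for the closed span of the orbit of $\eta\in\cK$. We call $\eta$ \emph{contractive}, and a countable family $(\eta_j)$ \emph{Parseval}, if respectively
\[
\int_G|\ip{v}{g\eta}|^2\,dg\le\|v\|^2,\qquad \sum_j\int_G|\ip{v}{g\eta_j}|^2\,dg=\|v\|^2,\qquad v\in\cK.
\]
A representation with a Parseval family is a \emph{module}. The kernel of a bandlimited space is by itself a Parseval family, so feature spaces are modules. Projecting a Parseval family onto a closed invariant subspace gives a Parseval family there. If $(e_i)$ is an orthonormal basis of any unitary representation $\cK'$, then $(\eta_j\otimes e_i)$ is Parseval in $\cK\otimes\cK'$, because $(ge_i)$ is an orthonormal basis for each $g$. Likewise, a contractive vector tensored with a unit vector is contractive.

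If $(\eta_j)$ and $(\zeta_l)$ are Parseval in $\cK$, unimodularity gives
\begin{equation}\label{eq:swap}
\sum_j\|\eta_j\|^2=\sum_{j,l}\int_G|\ip{\eta_j}{g\zeta_l}|^2\,dg=\sum_l\|\zeta_l\|^2 .
\end{equation}
This number is the \emph{von Neumann dimension} $\dim_G\cK$. For feature spaces it is the bandwidth.

\begin{lemma}\label{lem:dim}
Let $\cK$ be a module.
\begin{enumerate}
\item[(i)] If $T$ is a bounded intertwiner defined on $\cK$, the closure of its range is equivalent to $(\ker T)^\perp$. It thus has dimension at most $\dim_G\cK$, with equality if $T$ is injective.
\item[(ii)] If $\eta\in\cK$ is contractive, then $\|\eta\|^2\le\dim_G\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the polar decomposition. Part (ii) is the calculation \eqref{eq:swap} for the single vector $\eta$, with an inequality in the last step.
\end{proof}

In particular, the closed sum of two bandlimited spaces, denoted $\cX+\cY$, is bandlimited. Also, equivariant linear layers never increase bandwidth, so only the non-linear layers need to be studied.

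\subsection{Products of feature spaces}

Let $\cX$ be an invariant space of bounded functions on $G$ and let $\cY$ be a feature space. We write $\cX\cY$ for the closed span in $L^2(G)$ of their pointwise products. Products of several bandlimited spaces, and powers $\cH^n$, are defined in the same way.

\begin{lemma}\label{lem:product}
If $\cX_1,\dots,\cX_n$ are bandlimited, then $\cX_1\cdots\cX_n$ is equivalent to the submodule $\cyc{\varphi_{\cX_1}\otimes\cdots\otimes\varphi_{\cX_n}}$ of $\cX_1\otimes\cdots\otimes\cX_n$.
\end{lemma}
\begin{proof}
The vector $\zeta=\varphi_{\cX_1}\otimes\cdots\otimes\varphi_{\cX_n}$ is a multiple of a contractive vector, so $(Tv)(g)=\ip{v}{g\zeta}$ defines a bounded intertwiner into $L^2(G)$. It sends $f_1\otimes\cdots\otimes f_n$ to $f_1\cdots f_n$ and has kernel $\cyc{\zeta}^\perp$.
\end{proof}

\begin{definition}
A feature space $\cH$ is \emph{alias-free} if it is nonzero and real, and $\cH^n$ is bandlimited for every $n\ge1$.
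\end{definition}

Reality reflects that data is real-valued. Corollary \ref{cor:activation} will show that this definition does not depend on a choice of activation function.

\begin{example}\label{ex:PW}
Suppose that $\cM=G/K$ has an invariant metric for which it is a Riemannian product $\R^n\times\cM_0$, with $\cM_0$ compact and homogeneous. For $\Omega>0$, the \emph{Paley--Wiener space} $\PW_\Omega(\cM)$ is the spectral subspace of the positive Laplacian for $[0,\Omega^2]$. It is a real feature space, and it separates points when $\Omega$ is large. It lies in the RKHS $\PW_\Omega(\R^n)\otimes\PW_\Omega(\cM_0)$, whose second factor is finite-dimensional. Products from that factor span a finite-dimensional space invariant under the isometries of $\cM_0$. Such a space lies in finitely many isotypic components of $L^2(\cM_0)$, hence in finitely many eigenspaces. Therefore $\PW_\Omega(\cM)^2\subseteq\PW_{\Omega'}(\cM)$ for some $\Omega'$, and Paley--Wiener spaces are alias-free.
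\end{example}

\section{Bandwidth inequalities}\label{sec:inequalities}

\subsection{A Pl\"unnecke inequality}

Our first result says that one multiplication controls all subsequent ones.

\begin{theorem}\label{thm:plunnecke}
Let $\cX,\cY$ be nonzero bandlimited spaces with $\bw(\cX\cY)\le\alpha\bw\cX<\infty$. For every $\beta>\alpha$ there is a feature space $\cX'\subseteq\cX$ such that
\[
\bw\cX'\ge(1-\alpha/\beta)\bw\cX,\qquad \bw(\cX'\cY^n)\le\beta^n\bw\cX'\quad\text{for all }n\ge1 .
\]
Consequently, $\bw(\cY^n)\le\alpha^n\bw\cX$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Put $\varphi=\varphi_\cX$ and $T=\cyc{\varphi\otimes\varphi_\cY}$, and let $(e_i)$ be an orthonormal basis of $\cY$. For an intertwiner $0\le h\le1$ of $\cX$, let $P_h$ be the projection onto $\cyc{h^{1/2}\varphi\otimes\varphi_\cY}$, which is the closure of $(h^{1/2}\otimes1)T$. By Lemmas \ref{lem:dim} and \ref{lem:product},
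\begin{equation}\label{eq:average}
\sum_i\|P_h(\varphi\otimes e_i)\|^2=\dim_G\cyc{h^{1/2}\varphi\otimes\varphi_\cY}\le\dim_GT\le\alpha\|\varphi\|^2 .
\end{equation}
We look for an $h$ such that a bound of this kind holds for every vector in place of $\varphi$.

\emph{Step 1: A family of forms.} For $x\in\cX$, define
\[
\Psi_h(x)=\sum_i\sup_{t\in T}\Big(2\re\ip{x\otimes e_i}{t}-\ip{(h\otimes1)t}{t}\Big)\in[0,\infty].
\]
Let $A$ be the compression of $h\otimes1$ to $T$. Then $\Psi_h(x)$ is the increasing limit, as $\varepsilon\downarrow0$, of $\sum_i\ip{(A+\varepsilon)^{-1}P_1(x\otimes e_i)}{x\otimes e_i}$. These sums do not depend on the basis $(e_i)$. Thus $\Psi_h$ is a $G$-invariant, lower semicontinuous quadratic form, and it is closed on the subspace where it is finite. The definition shows that $\Psi_h$ increases when $h$ decreases, that $\Psi_{h_n}\uparrow\Psi_h$ when $h_n\downarrow h$ strongly, and that
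\begin{equation}\label{eq:psi}
\Psi_h(h^{1/2}x)=\sum_i\|P_h(x\otimes e_i)\|^2 .
\end{equation}
If $h$ is injective, then $h^{1/2}\varphi$ is cyclic in $\cX$, so $\Psi_h$ is densely defined by \eqref{eq:average} and \eqref{eq:psi}.

\emph{Step 2: Rescaling.} Put $h_0=1$. Given an injective $h_n$, the representation theorem for closed forms gives an injective intertwiner $0\le h_{n+1}\le1$ with
\begin{equation}\label{eq:iteration}
\|h_{n+1}^{-1/2}x\|^2=\|x\|^2+\beta^{-1}\Psi_{h_n}(x),
\end{equation}
both sides being infinite outside the range of $h_{n+1}^{1/2}$. The map $h_n\mapsto h_{n+1}$ preserves order and $h_1\le h_0$. Hence $h_n$ decreases to a strong limit $h$.

Since $h_{n+1}\le h_n$, the left side of \eqref{eq:iteration} is at least $\|h_n^{-1/2}x\|^2$. Taking $x=h_n^{1/2}\varphi$ and using \eqref{eq:average} and \eqref{eq:psi}, we obtain
\[
\|\varphi\|^2\le\ip{h_n\varphi}{\varphi}+(\alpha/\beta)\|\varphi\|^2 .
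\]
Let $\cX'$ be the closure of the range of $h$. The projection onto $\cX'$ dominates $h$, so $\bw\cX'\ge\ip{h\varphi}{\varphi}\ge(1-\alpha/\beta)\bw\cX$.

Since $h\le h_{n+1}$, we have $h^{1/2}=h_{n+1}^{1/2}c_n$ for a contraction $c_n$. Then \eqref{eq:iteration} gives $\Psi_{h_n}(h^{1/2}x)\le\beta\|x\|^2$. Letting $n\to\infty$ and using \eqref{eq:psi},
\begin{equation}\label{eq:uniform}
\sum_i\|P_h(x\otimes e_i)\|^2\le\beta\|x\|^2,\qquad x\in\cX .
\end{equation}

\emph{Step 3: Further factors.} Put $\xi=h^{1/2}\varphi$ and let $\zeta$ be a vector in any unitary representation $\cK$. Consider $S=\cyc{\xi\otimes\zeta}\subseteq\cX\otimes\cK$ and $U=\cyc{\xi\otimes\zeta\otimes\varphi_\cY}\subseteq S\otimes\cY$. Let $P$ act on $\cX\otimes\cK\otimes\cY$ as $P_h$ in the first and third factors. Then $U$ lies in the range of $P$. If $(\eta_j)$ is Parseval in $S$, the projections of the vectors $\eta_j\otimes e_i$ onto $U$ are Parseval in $U$. Therefore
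\[
\dim_GU\le\sum_{j}\sum_i\|P(\eta_j\otimes e_i)\|^2\le\beta\sum_j\|\eta_j\|^2=\beta\dim_GS,
\]
where we expanded $\eta_j$ in an orthonormal basis of $\cK$ and applied \eqref{eq:uniform} to each coefficient.

Taking $\zeta=\varphi_\cY^{\otimes j}$ for $j=0,\dots,n-1$ gives $\dim_G\cyc{\xi\otimes\varphi_\cY^{\otimes n}}\le\beta^n\bw\cX'$. Now $\xi=h^{1/2}\varphi_{\cX'}$ and $h^{1/2}$ is injective on $\cX'$. By Lemmas \ref{lem:dim} and \ref{lem:product}, the left side equals $\bw(\cX'\cY^n)$.

Finally, let $\cZ\subseteq\cY^n$ be bandlimited. The vector $\varphi_{\cX'}\otimes\varphi_\cZ/\|\varphi_{\cX'}\|$ is contractive, so $\bw\cZ\le\bw(\cX'\cZ)\le\beta^n\bw\cX$. Take the supremum over $\cZ$ and let $\beta\downarrow\alpha$.
\end{proof}

\begin{corollary}\label{cor:quadratic}
If $\cH\ne0$ and $\cH\overline{\cH}$ are bandlimited, then $\cH+\overline{\cH}$ is alias-free.
\end{corollary}
\begin{proof}
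Theorem \ref{thm:plunnecke} with $\cX=\overline\cH$ and $\cY=\cH$ shows that $\cH^2$ is bandlimited. Now apply it with $\cX=\cH$ and $\cY=\cH+\overline\cH$.
\end{proof}

\subsection{Subgroups and quotients}

Let $L\le G$ be a closed unimodular subgroup, with measures normalized by the quotient integral formula. If restriction of functions is a bounded map $\cH\to L^2(L)$, we write $\cH|_L$ for the closure of its range. This is a feature space on $L$.

\begin{lemma}\label{lem:fiber}
Let $\cH\ne0$ be bandlimited. Let $\cE\subseteq L^2(G/L)$ be a closed invariant subspace which is a RKHS, and let $\varphi_\cE$ represent evaluation at $eL$.
\begin{enumerate}
\item[(i)] $c\,\|\varphi_\cE\|^2\le\bw(\cE\cH)$, where $c>0$ does not depend on $\cE$.
\item[(ii)] If restriction $\cH\to L^2(L)$ is bounded, then $\|\varphi_\cE\|^2\bw(\cH|_L)\le\bw(\cE\cH)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As in Lemma \ref{lem:product}, $\cE\cH$ is equivalent to $\cyc{\varphi_\cE\otimes\varphi_\cH}$. Let $\cH_L$ be the closed span of $\lambda(L)\varphi_\cH$, and let $\eta\in\cH_L$ be contractive for $L$. Since $L$ fixes $\varphi_\cE$, we have $\varphi_\cE\otimes\eta\in\cyc{\varphi_\cE\otimes\varphi_\cH}$. Regarding $v\in\cE\otimes\cH$ as an $\cH$-valued function on $G/L$,
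\[
\int_G|\ip{v}{g(\varphi_\cE\otimes\eta)}|^2\,dg=\int_{G/L}\int_L|\ip{v(gL)}{\lambda(g\ell)\eta}|^2\,d\ell\,d(gL)\le\|v\|^2 .
\]
Lemma \ref{lem:dim}(ii) now gives $\|\varphi_\cE\|^2\|\eta\|^2\le\bw(\cE\cH)$.

For (i) we need one nonzero $\eta$. If $\psi\in C_c(G)$ and $f\in L^2(G)$, then by Cauchy--Schwarz,
\[
\int_L|\ip{f}{\lambda(\ell)\psi}|^2\,d\ell\le\|f\|_2^2\,\|\psi\|_1\sup_{g}\int_L|\psi(\ell^{-1}g)|\,d\ell ,
\]
and the supremum is finite. So a multiple of the projection of a suitable $\psi$ onto $\cH_L$ will do. In (ii), the restriction map has kernel $\cH_L^\perp$, so $\cH_L$ is $L$-equivalent to $\cH|_L$. Let $\eta$ correspond to the kernel of a bandlimited subspace of $\cH|_L$, and take the supremum.
\end{proof}

Functions on a quotient of $G$ are usually not square-integrable on $G$. To reach them, we let $[\cW]$ denote the weak$^*$ closure in $L^\infty(G)$ of a bandlimited space $\cW$. It is left-invariant. Multiplication is separately weak$^*$ continuous on $L^\infty$, and $a\mapsto af$ is weak$^*$-to-weak continuous for $f\in L^2$. Hence, for bandlimited $\cW,\cW'$ and alias-free $\cH$,
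\begin{equation}\label{eq:mult}
[\cW]\,\cW'\subseteq\cW\cW',\qquad a\in[\cH^i],\ a'\in[\cH^j]\ \Rightarrow\ aa'\in[\cH^{i+j}].
\end{equation}
Moreover,
\begin{equation}\label{eq:conv}
\psi*F\in[\cW]\qquad\text{for }\psi\in L^\infty(G),\ F\in\cW\cap L^1(G).
\end{equation}
Indeed, $\psi*F\in\cW$ when $\psi$ has compact support, and the general case is a bounded pointwise limit.

\begin{proposition}\label{prop:inherit}
Let $\cH$ be alias-free and let $N\le G$ be a closed normal subgroup with $G/N$ unimodular.
\begin{enumerate}
\item[(i)] Each $\cE_j=[\cH^j]\cap L^2(G/N)$ is either zero or an alias-free space on $G/N$.
\item[(ii)] For $f\in\cH$, the integrable function $p_f(gN)=\int_N|f(gn)|^2\,dn$ agrees almost everywhere with an element of $\cE_2$. In particular, $\cE_2\ne0$.
\item[(iii)] Restriction to $N$ is bounded on $\cH$, and $\cH|_N$ is alias-free.
\end{enumerate}
\end{proposition}
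\begin{proof}
Note that $N$ is unimodular, being normal. Let $\cE_j'$ be the closure of $\cE_j$ in $L^2(G/N)$. Left convolution by $\psi\in C_c(G/N)$ preserves $\cE_j$ and is bounded from $L^2$ to $L^\infty$, so it maps $\cE_j'$ into $[\cH^j]$. Using an approximate identity, we see that all bounded elements of $\cE_j'$ lie in $[\cH^j]$. Thus every bandlimited $\cE\subseteq\cE_j'$ satisfies $\cE\cH\subseteq\cH^{j+1}$, and Lemma \ref{lem:fiber}(i) bounds $\bw\cE$ uniformly. It follows that $\cE_j'$ is bandlimited and equal to $\cE_j$. It is real, and $\cE_j^n\subseteq\cE_{nj}$ by \eqref{eq:mult}. This proves (i).

By \eqref{eq:conv} with $F=|f|^2$, we have $\psi*p_f\in\cE_2$ for $\psi\in C_c(G/N)$. Applying \eqref{eq:nikolskii} along an approximate identity gives $p_f\le\bw\cE_2\,\|f\|^2$ almost everywhere. So $p_f$ is square-integrable, and (ii) follows.

By Fatou's lemma $p_f$ is lower semicontinuous, so the same bound holds at $eN$. This says that restriction is bounded. Lemma \ref{lem:fiber}(ii) with $\cE=\cE_2$ shows that $\cH|_N$ is bandlimited. The same holds for the alias-free space $\cH^n$, and $(\cH|_N)^n\subseteq\cH^n|_N$.
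\end{proof}

\section{Classification of alias-free networks}\label{sec:classification}

From now on $G$ is connected. The kernel $C$ of its action on a nonzero bandlimited space $\cH$ is compact, since $\varphi_\cH\in C_0(G)$ is a nonzero constant on $C$. We may therefore regard $\cH$ as a feature space on $G/C$, which is unimodular and acts faithfully.

\subsection{The symmetry group}

We say that a connected Lie group is of \emph{compact type} if its Lie algebra is the direct sum of an abelian and a compact semisimple algebra. Such a group has the form $\R^q\times K_0$ with $K_0$ compact \cite[Lemma 7.5]{Milnor}. We give it a bi-invariant product metric.

\begin{lemma}\label{lem:compacttype}
An alias-free space $\cH$ on a group $L$ of compact type lies in some $\PW_\Omega(L)$. In particular, its elements are real-analytic.
\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:inherit}(iii) to both factors. The space $\cH|_{K_0}$ is bandlimited, hence finite-dimensional. The space $\cH|_{\R^q}$ consists of the functions with spectrum in some set $S$ of finite positive measure. Since its square is bandlimited, $\{1_S*1_S>0\}$ has finite measure. This set contains $S'+S'$, where $S'$ is the set of density points of $S$. If $S'$ were unbounded, $S'+S'$ would contain infinitely many disjoint translates of a set of positive measure. So $S'$ is bounded. By left-invariance, these bounds on the frequencies hold on every coset of either factor.
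\end{proof}

Let $A\le G$ be a closed, connected, abelian normal subgroup. The \emph{$A$-spectrum} of $\cH$ is the support in $\widehat A\subseteq\fr a^*$ of the spectral measure of $\lambda|_A$ on $\cH$. It is invariant under $G$.

\begin{lemma}\label{lem:spectrum}
Let $\cH$ be alias-free and let $Z$ be the centralizer of $A$. If $G/A$ is unimodular and $G/Z$ is of compact type, then the $A$-spectrum of $\cH$ is compact.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:inherit} and Lemma \ref{lem:compacttype}, $\cH|_A$ has compact spectrum $S\subseteq\widehat A$. For $f\in\cH$ and $g\in G$, the function $a\mapsto f(ag)=f(g\cdot g^{-1}ag)$ then has spectrum in $gS$. This set depends only on $gZ$.

Suppose that the $A$-spectrum of $\cH$ contains $\chi\notin S$. Choose open neighborhoods $O$ of $\chi$ and $U$ of $e$ with $O\cap US=\emptyset$. There is a nonzero $f\in\cH$ with spectral support in $O$. For almost every $g\in UZ$, the function $a\mapsto f(ag)$ has spectrum in both $O$ and $US$, so it vanishes. Hence $f=0$ on $UZ$, and the function $p_f$ on $G/Z$ vanishes on an open set. But $p_f$ agrees almost everywhere with a real-analytic function, by Proposition \ref{prop:inherit} and Lemma \ref{lem:compacttype}. So $f=0$, a contradiction.
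\end{proof}

\begin{lemma}\label{lem:nilradical}
Let $\cH$ be alias-free and let $N$ be the nilradical of $G$. Then $G/N$ is of compact type, and $[N,N]$ acts trivially on $\cH$.
\end{lemma}
\begin{proof}
Let $\fr r$ be the radical of $\fr g$. Since $[\fr g,\fr r]\subseteq\fr n$, the first claim amounts to the compactness of $\fr g/\fr r$. If it fails, $G$ has a noncompact simple quotient $Q$ with trivial center. Let $K_Q$ be a maximal compact subgroup of $Q$. By Proposition \ref{prop:inherit}, a bandlimited space $\cE_2$ on $Q$ contains a nonzero integrable $p\ge0$. By averaging, we may take $p$ left $K_Q$-invariant.

The bounded intertwiner $T:L^2(Q/K_Q)\to\cE_2$, $T\psi=\psi*p$, satisfies $T^*T\psi=\psi*p*p^*$. The function $p*p^*$ is nonzero, integrable and $K_Q$-bi-invariant. Its spherical transform is real-analytic, because the spherical functions are bounded for parameters in a tube around the real ones \cite{HJ}. So this transform is nonzero almost everywhere. By the Plancherel theorem for $Q/K_Q$ \cite[Chapter III]{Helgason}, $T^*T$ is multiplication by this transform, with respect to an absolutely continuous measure. Thus $T$ is injective and $L^2(Q/K_Q)$ is bandlimited. This is impossible, since it contains unbounded functions.

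For the second claim, we may assume that $G$ acts faithfully, and we must show that $\fr n$ is abelian. Let $\fr z\subseteq\fr z_2$ be the first two terms of the upper central series of $\fr n$. Take $X\in\fr z_2$ and let $A$ be the closure of $\exp(\R X+\fr z)$. It is abelian and normal in $N$, and it commutes with $[N,N]$ by the Jacobi identity. Lemma \ref{lem:spectrum}, applied to the group $N$, shows that the alias-free space $\cH|_N$ has compact $A$-spectrum $\Sigma$. For $\chi\in\Sigma$ and $Y\in\fr n$, the function
\[
t\mapsto\chi(\Ad_{\exp tY}X)=\chi(X)+t\chi([Y,X])
\]
is therefore bounded, so $\chi([Y,X])=0$. Hence $\exp[\fr n,\fr z_2]$ acts trivially on $\cH|_N$. By left-invariance, $f(gz)=f(g)$ for all $f\in\cH$, $g\in G$ and $z\in\exp[\fr n,\fr z_2]$. This subgroup is normal in $G$, so it acts trivially on $\cH$. Thus $[\fr n,\fr z_2]=0$, and the nilpotent algebra $\fr n$ is abelian.
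\end{proof}

\begin{proposition}\label{prop:group}
Suppose that $G$ acts faithfully on an alias-free space $\cH$. Then $G=V\rtimes L$, where:
\begin{enumerate}
\item[(i)] $V\simeq\R^m$, and the $V$-spectrum of $\cH$ is compact;
\item[(ii)] $L$ is connected and acts orthogonally on $V$, without nonzero fixed vectors;
\item[(iii)] $\fr l=\fr s\oplus\fr h$ is the direct sum of a compact semisimple and a nilpotent ideal, and $[\fr h,\fr h]$ is central in $\fr g$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:nilradical} and \ref{lem:spectrum}, $N$ is abelian and the $N$-spectrum of $\cH$ is compact. This spectrum is invariant, and it spans $\fr n^*$ by faithfulness. So $\Ad(G)$ is bounded on $\fr n$ and preserves an inner product. Write $\fr n=\fr n_0\oplus\fr v$, where $\fr n_0$ is the fixed subspace and $\fr v=[\fr g,\fr n]$. The kernel of $\exp:\fr n\to N$ is discrete and invariant, so it lies in $\fr n_0$. Hence $V=\exp\fr v$ satisfies (i).

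Let $\fr s$ be a Levi factor, let $\fr c$ be its centralizer in $\fr r$, and let $\fr h$ be a Cartan subalgebra of $\fr c$. By complete reducibility, $\fr r=\fr c+[\fr s,\fr r]$ and $[\fr s,\fr r]=[\fr s,[\fr s,\fr r]]\subseteq\fr v$. In the Fitting decomposition $\fr c=\fr h\oplus\fr c_*$, we have $\fr c_*=[\fr h,[\fr h,\fr c_*]]\subseteq\fr v$. Thus $\fr g=\fr s+\fr h+\fr v$. On $\fr h\cap\fr n$, the operators in $\ad\fr h$ are both nilpotent and skew-symmetric, so they vanish, as do $\ad\fr s$ and $\ad\fr v$. Therefore $\fr h\cap\fr n\subseteq\fr n_0$. This shows that $[\fr h,\fr h]$ is central and that $\fr l=\fr s\oplus\fr h$ is complementary to $\fr v$.

Let $L$ be the connected subgroup with Lie algebra $\fr l$. Multiplication $V\rtimes L\to G$ is a covering homomorphism, so its kernel is central. Elements of $V\cap L$ are thus fixed by $L$, hence by $G$, and so they are trivial.
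\end{proof}

\subsection{Choosing an origin}

The complement $L$ is the stabilizer of an origin in the Euclidean space $G/L$. Any other origin gives another complement, and the features can tell them apart.

\begin{example}
Let $G=\R^2\rtimes SO(2)$. Translating $\PW_\Omega(\R^2\times SO(2))$ on the right by $x_0\in\R^2\setminus\{0\}$ gives another alias-free space. The translation multiplies the Fourier transform in $x$ by $e^{i\ip{\omega}{\ell x_0}}$, which is not a trigonometric polynomial in $\ell\in SO(2)$. The new space is a Paley--Wiener space only after the origin has been moved to $x_0$.
\end{example}

We recover the origin from the growth of certain entire functions. Let $B_d$ be the space of entire functions of exponential type at most $d$ that are bounded on $\R$. These are the bounded functions with spectrum in $[-d,d]$. We use the following classical facts \cite[Chapters 2 and 6]{Boas}.
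\begin{itemize}
\item[(E1)] If $F\in B_d$, then $|F(z)|\le e^{d|\im z|}\sup_\R|F|$. If also $F(0)\ne0$, its zeros satisfy $\sum_j|\im(1/z_j)|<\infty$.
\item[(E2)] (Lindel\"of) A function of order at most $1$ with $F(0)\ne0$ has exponential type if and only if it has $O(r)$ zeros in $|z|\le r$ and the sums $\sum_{|z_j|\le r}1/z_j$ are bounded.
\item[(E3)] An entire quotient of functions of exponential type has exponential type.
\end{itemize}

Let $u(\omega)=\int e^{i\ip{\omega}{y}}\,d\mu(y)$ for a probability measure $\mu$ on $\R^m$. Moving the origin to $x$ replaces $u$ by $u_x(\omega)=e^{-i\ip{\omega}{x}}u(\omega)$. For a skew-symmetric matrix $Y$, we say that $u$ is \emph{balanced along $Y$} if for every $n$ there is a $d$ such that
\begin{equation}\label{eq:balanced}
\Big(t\mapsto\prod_{j=1}^nu(e^{tY}\omega_j)\Big)\in B_d\qquad\text{whenever }\omega_1+\dots+\omega_n=0 .
\end{equation}
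These products do not depend on the origin.

\begin{lemma}\label{lem:axis}
Let $u$ be balanced along $Y$. Then $t\mapsto u(e^{tY}\omega)$ extends to an entire function for every $\omega$. The set
\[
\bA(Y)=\{x\in\R^m: z\mapsto u_x(e^{zY}\omega)\text{ has exponential type for all small }\omega\}
\]
is a coset of $\ker Y$. For $x\in\bA(Y)$ and small $\omega$, these functions lie in a fixed $B_d$.
\end{lemma}
\begin{proof}
Write $v_\omega(t)=u(e^{tY}\omega)$ and let $d$ be the constant in \eqref{eq:balanced} for $n=3$. As $v_0=1$, it also works for $n=2$.

\emph{Step 1: Analytic continuation.} Near $0$, put $\psi=\log u$ and $\Delta(\omega,\omega')=\psi(\omega+\omega')-\psi(\omega)-\psi(\omega')$. Then
\begin{equation}\label{eq:delta}
\Delta(e^{tY}\omega,e^{tY}\omega')=\log(v_{\omega+\omega'}v_{-\omega-\omega'})(t)-\log(v_\omega v_{\omega'}v_{-\omega-\omega'})(t).
\end{equation}
Both products lie in $B_d$ and tend to $1$ uniformly on $\R$ as $\omega,\omega'\to0$. Fix $R>0$. By (E1), there is a $\delta=\delta(R)>0$ such that \eqref{eq:delta} extends holomorphically to the strip $|\im z|<R$, with a uniform bound, for $|\omega|,|\omega'|\le\delta$.

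Let $\eta$ be a smooth radial function of integral $1$, supported in the ball of radius $\delta$. The smooth function $\psi_1(\omega)=\int\psi(\omega+\omega')\eta(\omega')\,d\omega'$ satisfies
\begin{align*}
\psi_1(\omega)-\psi_1(0)&=\psi(\omega)+\int\Delta(\omega,\omega')\eta(\omega')\,d\omega',\\
\nabla\psi_1(\omega)-\nabla\psi_1(0)&=-\int\Delta(\omega,\omega')\nabla\eta(\omega')\,d\omega'.
\end{align*}
Integrating the second identity along a ray and comparing with the first,
\[
\psi(\omega)=\omega\cdot\nabla\psi_1(0)-\int\Delta(\omega,\omega')\eta(\omega')\,d\omega'-\int_0^1\!\!\int\Delta(s\omega,\omega')\,\omega\cdot\nabla\eta(\omega')\,d\omega'\,ds .
\]
Replace $\omega$ by $e^{tY}\omega$ and substitute $e^{tY}\omega'$ for $\omega'$. Since $\eta$ is radial, the formula shows that $\log v_\omega$ extends holomorphically to the strip, with a uniform bound, for $|\omega|\le\delta$.

For arbitrary $\omega$, the product $v_\omega v_{-\omega/n}^n$ is entire by \eqref{eq:balanced}. If $n$ is large, $v_{-\omega/n}$ is holomorphic and zero-free in the strip. So $v_\omega$ extends to every strip, and it is entire.

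\emph{Step 2: The origin.} Let $|\omega|\le\delta(1)$. The zeros $z_j$ of $v_\omega$ satisfy $|\im z_j|\ge1$, and they are zeros of $v_\omega v_{-\omega}\in B_d$. By Jensen's formula there are $O(r)$ of them in $|z|\le r$, uniformly in $\omega$. Consider the entire function
\[
\theta_\omega(z)=(v_\omega'/v_\omega)'(z)+\sum_j(z-z_j)^{-2}.
\]
This expression is additive under products. By Hadamard's factorization theorem, it vanishes precisely for functions of order at most $1$. Hence $\theta_{\omega_1}+\theta_{\omega_2}+\theta_{\omega_3}=0$ for small $\omega_j$ with sum zero. So $\omega\mapsto\theta_\omega(0)$ is additive near $0$. It is also bounded, by Step 1, and is therefore real-linear near $0$.

Since $v_{-\omega}(z)=\overline{v_\omega(\bar z)}$, this linear function is purely imaginary. It vanishes on $\ker Y=\ker Y^2$, where $v_\omega$ is constant. Thus $\theta_\omega(0)=i\ip{Y^2\omega}{x}$ for some $x\in\R^m$, and for real $t$,
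\[
\theta_\omega(t)=\theta_{e^{tY}\omega}(0)=\frac{d^2}{dt^2}\,i\ip{e^{tY}\omega}{x}.
\]
It follows that $w_\omega(z)=u_x(e^{zY}\omega)$ has order at most $1$ for small $\omega$.

\emph{Step 3: The type.} The function $w_\omega w_{-\omega}\in B_d$ has the zeros $z_j$ and $\bar z_j$. By (E2) the sums $\sum_{|z_j|\le r}\re(1/z_j)$ are bounded, and by (E1) so are their imaginary counterparts. By (E2) again, $w_\omega$ has exponential type. It is bounded on $\R$, so its spectrum has a compact convex hull $[a,b]$. By the theorem of supports \cite[Theorem 4.3.3]{Hormander}, the spectrum of $|w_\omega|^2$ has convex hull $[a-b,b-a]$. Thus $b-a\le d$. For small $\omega$ we have $\re w_\omega\ge1/2$ on $\R$, so $0\in[a,b]$ and $w_\omega\in B_d$.

Adding an element of $\ker Y$ to $x$ multiplies $w_\omega$ by a constant. Conversely, for each small $\omega$,
\begin{equation}\label{eq:unique}
u_x(e^{zY}\omega)\text{ and }u_{x'}(e^{zY}\omega)\text{ have exponential type}\quad\Rightarrow\quad\ip{Y\omega}{x-x'}=0 .
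\end{equation}
Indeed, their quotient has exponential type by (E3), so $t\mapsto\ip{e^{tY}\omega}{x-x'}$ is affine. Being bounded, it is constant. Hence $\bA(Y)=x+\ker Y$.
\end{proof}

Each one-parameter group of rotations thus has a preferred axis, and we need enough of these axes to meet. Let $L$ be of compact type, acting orthogonally on $\R^m$ without nonzero fixed vectors, and put $\fr s=[\fr l,\fr l]$. Let $\Lambda\subseteq\fr l$ consist of the center of $\fr l$ together with all $Y\in\fr s$ that generate a circle. This set is $\Ad$-invariant and spans $\fr l$.

\begin{proposition}\label{prop:origin}
If $u$ is balanced along every $Y\in\fr l$, then $\bigcap_{Y\in\Lambda}\bA(Y)$ is a single point $x_0$. It is fixed by every element of $\R^m\rtimes L$ that preserves $\mu$.
\end{proposition}
\begin{proof}
Let $S\le L$ be the compact connected subgroup with Lie algebra $\fr s$. Let $\widetilde S$ be the group of those $\gamma=(b,\ell)\in\R^m\rtimes S$ for which
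\begin{equation}\label{eq:equivariant}
\gamma\,\bA(Y')=\bA(\Ad_\ell Y')\qquad\text{for all }Y'\in\fr l .
\end{equation}

\emph{Step 1: Circles.} Let $Y\in\fr s$ generate a circle, scaled to have period $2\pi$. We claim that the rotations $e^{sY}$ about a point of $\bA(Y)$ belong to $\widetilde S$. We may take that point as origin. For small $\omega$, consider
\[
F_\omega(s,z)=u(e^{sY}e^{zY'}\omega).
\]
By Lemma \ref{lem:axis}, this is entire in $z$ for each real $s$, and for real $z$ it is a trigonometric polynomial in $s$ of degree at most some fixed $J$. By interpolation at $2J+1$ points, the latter holds for complex $z$ as well. For each $s$, the product $F_\omega F_{-\omega}$ has exponential type in $z$. Interpolation at $4J+1$ points gives $\sup_s|F_\omega F_{-\omega}|\le ce^{c|z|}$ for some $c$.

On trigonometric polynomials of degree at most $J$ we have $\|P\|_\infty\|Q\|_\infty\le c_J\|PQ\|_\infty$, by compactness and the absence of zero divisors. Hence $F_\omega(s,z)F_{-\omega}(0,z)$ has exponential type. Let $x\in\bA(Y')$ and divide by $u_x(-e^{zY'}\omega)$. With $\ell=\exp sY$, the quotient is $u_{\ell x}(e^{z\Ad_\ell Y'}\ell\omega)$, and it has exponential type by (E3). So $\ell\bA(Y')\subseteq\bA(\Ad_\ell Y')$. These affine spaces have the same dimension, which proves the claim.

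\emph{Step 2: The semisimple part.} A translation in $\widetilde S$ lies in every $\ker Y'$, so $\widetilde S\to S$ is injective. The group $S$ is a finite product of circles: a product of circles whose generators form a basis contains a neighborhood of $e$, and $S$ is compact and connected. By Step 1, $\widetilde S$ is a finite product of lifted circles. It is thus compact and has a fixed point, which we take as origin. Then $\widetilde S=S$. It follows that $\bA(Y)=\ker Y$ for $Y\in\Lambda\cap\fr s$, and that $\bA(Y)$ is $S$-invariant for central $Y$.

\emph{Step 3: The center.} Write $\R^m$ as an orthogonal sum of $L$-irreducible subspaces $V_j$. A central $Y$ is either zero or invertible on $V_j$. In the second case, all points of $\bA(Y)$ have the same component $x_j(Y)\in V_j$, and these conditions determine $\bA(Y)$. If $S$ acts nontrivially on $V_j$, it has no nonzero fixed vector there, so $x_j(Y)=0$. Otherwise $V_j$ is a plane on which all central elements are proportional, and \eqref{eq:unique} with $\omega\in V_j$ shows that $x_j(Y)$ does not depend on $Y$.

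Let $x_0$ have these components, and component $0$ in each $V_j$ on which the center acts trivially. Then $x_0$ is fixed by $S$, and it lies in $\bA(Y)$ for all $Y\in\Lambda$. It is the only such point, because $\Lambda$ spans $\fr l$. Finally, if $\gamma=(b,\ell)\in\R^m\rtimes L$ preserves $\mu$, then $u_{\gamma x}(\ell\omega)=u_x(\omega)$. So $\gamma$ satisfies \eqref{eq:equivariant} and fixes $x_0$.
\end{proof}

\subsection{Alias-free spaces and Paley--Wiener spaces}

We can now prove the main theorem, a converse to Example \ref{ex:PW}. To cover vector bundles, we only ask that right translation by $K$ maps $\cH$ to itself. One may always take $K=\{e\}$.

\begin{theorem}\label{thm:main}
Let $G$ be a connected unimodular Lie group and let $K\le G$ be compact. Let $\cH\subseteq L^2(G)$ be a nonzero bandlimited feature space, stable under right translation by $K$, and let $C$ be the kernel of the action of $G$ on $\cH$. The following are equivalent.
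\begin{enumerate}
\item[(i)] $\cH\overline\cH$ is bandlimited.
\item[(ii)] $\cH+\overline\cH$ is alias-free.
\item[(iii)] There is a decomposition $G/C=\R^m\rtimes(\R^q\times K_0)$, where the action on $\R^m$ is orthogonal and $K_0$ is a compact group containing the image of $K$, such that
\[
\cH\subseteq\PW_\Omega(\R^{m+q}\times K_0)\qquad\text{for some }\Omega .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (iii), left translations are isometries of the product metric. So (iii) implies (i) by Example \ref{ex:PW}, and (i) implies (ii) by Corollary \ref{cor:quadratic}. To prove that (ii) implies (iii), we may assume that $\cH$ is alias-free and $C$ is trivial. Write $G=V\rtimes L$ as in Proposition \ref{prop:group}, with elements $(x,\ell)=x\ell$ acting affinely on $V=\R^m$. Note that $L$ is unimodular.

\emph{Step 1: The quotient $G/V$.} Let $\cE_j$ be the spaces of Proposition \ref{prop:inherit} on $G/V=L$. The closure $D$ of $\exp[\fr h,\fr h]$ is central in $G$. By Lemma \ref{lem:nilradical} applied to $L$, it acts trivially on every $\cE_j$. Since $\cE_2\ne0$, it is compact. The group $L'=L/D$ is of compact type, and each $\cE_j$ lies in a Paley--Wiener space of $L'$ by Lemma \ref{lem:compacttype}. Fix $p\in\cE_2$ with $p\ge0$ and $\int p=1$.

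\emph{Step 2: The origin.} Choose a unit vector $f\in\cH$ and put $F(g)=\int_K|f(gk)|^2\,dk$. This is a right $K$-invariant probability density in $\cH^2$. Let $\mu$ be the image of $F(g)\,dg$ under $g\mapsto g^{-1}\cdot0$, and define $u$ as above. The measure $\mu$ is preserved by $K$. Convolving $(x,\ell)\mapsto e^{i\ip{\omega}{x}}$ with $F$, we see from \eqref{eq:conv} that
\begin{equation}\label{eq:waves}
a_\omega(x,\ell)=e^{i\ip{\omega}{x}}u(\ell^{-1}\omega)\quad\text{belongs to }[\cH^2].
\end{equation}
If $\omega_1+\dots+\omega_n=0$, then $a=\prod_ja_{\omega_j}\in[\cH^{2n}]$ depends only on $\ell$. Its product with any left translate of $p$ lies in $\cE_{2n+2}$. Integrating over all translates gives $a\in[\cE_{2n+2}]\subseteq[\PW_{\Omega_n}(L')]$, with $\Omega_n$ independent of the $\omega_j$. Functions in the last space are finite sums of products, in which one factor is a bounded function on the vector part of $L'$ with spectrum in a fixed ball, and the other is a matrix coefficient of a fixed finite-dimensional representation of the compact part. Restricting $a$ to one-parameter subgroups, we find that $u$ is balanced along every $Y\in\fr l'$.

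Let $x_0$ be given by Proposition \ref{prop:origin} for the group $L'$. We move the origin to $x_0$, that is, we replace $L$ by the stabilizer of $x_0$ and $u$ by $u_{x_0}$. Then \eqref{eq:waves} remains valid and $K\subseteq L$. Moreover, for $Y_1,\dots,Y_r\in\Lambda$ forming a basis of $\fr l'$, there are $d,\delta>0$ such that $t\mapsto u(e^{tY_j}\omega)$ lies in $B_d$ for all $j$ and all $|\omega|<\delta$.

\emph{Step 3: One Paley--Wiener function.} Let $\cP_\Omega$ be the space $\PW_\Omega(\R^m\times L')$, viewed as a feature space on $G$. Consider
\[
b(x,\ell)=p(\ell)\int_{|\omega|<\delta}a_\omega(x,\ell)\,d\omega=\int_{|\omega|<\delta}e^{i\ip{\omega}{x}}b_\omega(\ell)\,d\omega,\qquad b_\omega(\ell)=p(\ell)u(\ell^{-1}\omega).
\]
This function is nonzero, square-integrable, and contained in $[\cH^4]$. We claim that $b\in\cP_\Omega$ for large $\Omega$.

All the functions $t\mapsto b_\omega(\ell\exp tY_j)$ lie in a fixed $B_{d'}$. So $b_\omega\in L^2(L')$ has spectrum in $[-d',d']$ under right translation by $\exp tY_j$, for each $j$. The Laplacian commutes with right translations, so the same holds for the component $w$ of $b_\omega$ orthogonal to $\PW_R(L')$. Then
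\[
R^2\|w\|^2\le\|\nabla w\|^2\le c\sum_j\|Y_jw\|^2\le c\,r\,d'^2\|w\|^2 ,
\]
where $c$ depends only on the basis. Hence $w=0$ for some $R$ independent of $\omega$, which proves the claim.

\emph{Step 4: All Paley--Wiener functions.} Let $\cX\subseteq\cP_\Omega$ be the feature space generated by $b$, and put $\cY=\cP_\Omega+\cH$. By \eqref{eq:mult}, $\cX\cY\subseteq\cP_\Omega^2+\cH^5$, which is bandlimited. By Theorem \ref{thm:plunnecke}, all powers of $\cY$ are bandlimited.

Let $\cE=\PW_{\Omega/2}(\R^m)\subseteq L^2(G/L)$. The constant $1$ belongs to $[\PW_{\Omega/2}(L')]$, so $\cE\subseteq[\cP_\Omega]$. Therefore $\cE\cH^n\subseteq\cY^{n+1}$ is bandlimited for every $n$.

\emph{Step 5: Restriction to $L$.} The $V$-spectrum of $\cH$ is compact, and hence so is that of $\cH^n$. Thus there is a Schwartz function $\psi$ on $V$ with $f(0,\ell)=\int\psi(x)f(x,\ell)\,dx$ for all $f\in\cH^n$. By Cauchy--Schwarz, restriction to $L$ is bounded on $\cH^n$. By Step 4 and Lemma \ref{lem:fiber}(ii), each $\cH^n|_L$ is bandlimited, so $\cH|_L$ is alias-free.

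Lemma \ref{lem:nilradical} now shows that $D$ acts trivially on $\cH|_L$. Being central, it acts trivially on $\cH$, so $D=\{e\}$. Thus $L=\R^q\times K_0$ is of compact type, and $K\subseteq K_0$. By Lemma \ref{lem:compacttype} and left-invariance, all the functions $f(x,\cdot)$ with $f\in\cH$ lie in one Paley--Wiener space of $L$. The functions $f(\cdot,\ell)$ have spectrum in one compact subset of $\R^m$. Together these give (iii).
\end{proof}

\begin{example}
The groups $SO_0(n,1)$ and $SL(n,\R)$ with $n\ge2$, and the simply connected Heisenberg groups, have no quotient as in (iii). On these groups, $\cH\overline\cH$ has infinite bandwidth for every nonzero bandlimited $\cH$.
\end{example}

The complex conjugate in (i) cannot be dropped.

\begin{example}\label{ex:bergman}
Let $G=SU(1,1)$, with elements $g=\left(\begin{smallmatrix}a&b\\ \bar b&\bar a\end{smallmatrix}\right)$. For $n\ge2$, let $\cH_n$ consist of the square-integrable functions $g\mapsto\bar a^{-n}F(b/\bar a)$ with $F$ holomorphic in the unit disc. These weighted Bergman spaces are bandlimited, and $\cH_n\cH_{n'}\subseteq\cH_{n+n'}$. So all powers of $\cH_n$ are bandlimited, whereas $\cH_n\overline{\cH_n}$ is not.
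\end{example}

\begin{remark}
Disconnected groups reduce to their identity component $G_0$: a real bandlimited $\cH$ is alias-free if and only if $\cH|_{G_0}$ is. One direction is Proposition \ref{prop:inherit}. For the other, all left translates of elements of $\cH^n$ restrict on $G_0$ to elements of $(\cH|_{G_0})^n$, so evaluation is bounded on $\cH^n$.
\end{remark}

\subsection{Consequences for GCNNs}

Let $\cM=G/K$, with $G$ connected and unimodular and $K$ compact.

\subsubsection{Scalar features}
A nonzero bandlimited $\cH\subseteq L^2(\cM)$ always separates the points of $G/K'$, where $K'\supseteq K$ is the compact group of right translations that fix all its elements. Assuming that $\cH$ separates points therefore costs no generality.

\begin{corollary}\label{cor:curvature}
Let $\cH\subseteq L^2(\cM)$ be a nonzero bandlimited space that separates points. Then $\cH\overline\cH$ is bandlimited if and only if, for some $G$-invariant metric, $\cM$ is a Riemannian product $\R^n\times\cM_0$ with $\cM_0$ compact and homogeneous, and $\cH\subseteq\PW_\Omega(\cM)$ for some $\Omega$. Such a space $\cH$ exists if and only if $\cM$ has a $G$-invariant metric of nonnegative Ricci curvature.
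\end{corollary}
\begin{proof}
Separation of points gives $C\subseteq K$. If $\cH\overline\cH$ is bandlimited, Theorem \ref{thm:main} identifies $\cM$ with $\R^{m+q}\times\cM_0$, where $\cM_0=K_0/(K/C)$. Give $\cM_0$ the quotient of the bi-invariant metric. It has nonnegative curvature, and its Laplacian is the restriction of that of $K_0$. The converse is Example \ref{ex:PW}.

If an invariant metric has nonnegative Ricci curvature, the splitting theorem \cite{CG} gives $\cM=\R^n\times\cM_0$, where $\cM_0$ is homogeneous and contains no line. A noncompact homogeneous manifold contains a line, so $\cM_0$ is compact and Example \ref{ex:PW} applies.
\end{proof}

We next allow a general activation function, with a trainable bias $b$. The smoothing argument in the proof is the one used for universal approximation in \cite{LLPS}.

\begin{corollary}\label{cor:activation}
Let $\dim\cM>0$, let $\cH\subseteq L^2(\cM)$ be a real bandlimited space that separates points, and let $\sigma:\R\to\R$ be locally Lipschitz and not affine. The outputs
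\[
\sigma(f+b)-\sigma(b),\qquad f\in\cH\text{ real-valued},\quad b\in\R,
\]
lie in one bandlimited space if and only if $\sigma$ is a polynomial and $\cH\subseteq\PW_\Omega(\R^n\times\cM_0)$ as in Corollary \ref{cor:curvature}.
\end{corollary}
\begin{proof}
Sufficiency is Example \ref{ex:PW}. Suppose that the outputs lie in a bandlimited space $\cW$. Integrating in $b$, we see that the same holds for $\sigma_\eta=\sigma*\eta$, where $\eta\in C_c^\infty(\R)$. Since $f\in L^2\cap L^\infty$, the curve $s\mapsto\sigma_\eta(sf+b)-\sigma_\eta(b)$ is smooth in $L^2$, and its $j$-th derivative at $0$ is $\sigma_\eta^{(j)}(b)f^j$. By polarization, $\cH^j\subseteq\cW$ unless $\sigma$ is a polynomial of degree less than $j$. In particular $\cH^2\subseteq\cW$, and Corollary \ref{cor:curvature} applies.

If $\sigma$ is not a polynomial, $\cW$ contains the algebra generated by $\cH$. This algebra is dense in $C_0(\cM)$ by the Stone--Weierstrass theorem. Hence $\cW\supseteq C_0(\cM)\cH=L^2(\cM)$, which is not bandlimited.
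\end{proof}

\subsubsection{Homogeneous vector bundles}
Let $(\rho,V_\rho)$ be the complexification of a finite-dimensional orthogonal representation of $K$. Square-integrable sections of $G\times_\rho V_\rho$ correspond to the space $L^2(G;\rho)$ of square-integrable maps $f:G\to V_\rho$ with $f(gk)=\rho(k)^{-1}f(g)$. The non-linearity of a Clebsch--Gordan network \cite{KLT} is the fiberwise tensor product.

\begin{corollary}\label{cor:bundles}
Let $\cK\subseteq L^2(G;\rho)$ be a nonzero, closed, left-invariant RKHS that is stable under complex conjugation. The products $f\otimes f'$ with $f,f'\in\cK$ lie in one closed, left-invariant RKHS in $L^2(G;\rho\otimes\rho)$ if and only if the closed span $\cH$ of the component functions of $\cK$ satisfies Theorem \ref{thm:main}(iii).
\end{corollary}
\begin{proof}
In an invariant RKHS of vector-valued functions, the finitely many vectors that represent the components of evaluation at $e$ form a Parseval family. By Lemma \ref{lem:dim}(i), the component functions then span a bandlimited space. The converse is clear. The space $\cH$ is real and stable under right translation by $K$, and the components of the tensor products span $\cH^2$. Now apply Theorem \ref{thm:main}.
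\end{proof}

Condition (iii) says that each feature map is a finite Fourier series on $K_0$, whose coefficients are functions with compact spectrum on $\R^{m+q}$. These are the feature fields of a Euclidean steerable CNN \cite{Weiler,CGW}, with fiber group $K_0$.

\section{Discussion}\label{sec:discussion}

Linear layers of finite bandwidth exist on every homogeneous space considered in \cite{Aronsson}. We have shown that one multiplication of real features changes the situation. If it preserves finite bandwidth, then so does every polynomial (Theorem \ref{thm:plunnecke}), and the features are Paley--Wiener functions on the product of a Euclidean space and a compact manifold (Theorem \ref{thm:main}). On hyperbolic space or the Heisenberg group, no choice of real feature space keeps the output of a pointwise activation bandlimited.

The results concern exact bandlimits. They do not rule out networks that project onto a bandlimited space after each activation, and they do not estimate how much such a projection discards. For vector bundles we treated the full tensor product, but not non-linearities that depend only on the norm of a feature.

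The complex case remains open. Theorem \ref{thm:plunnecke} applies whenever $\cH^2$ is bandlimited, and Example \ref{ex:bergman} shows that holomorphic features can have this property in negative curvature. We do not know whether complex structures account for all further examples.

\end{document}
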